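# The optimal size of transport dictionaries for star-structured variational inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sheng, Wu, Zhu, Chewi and Pooladian compute the star-structured variational approximation of a log-concave posterior on $\mathbb R^d$ by convex optimization over a fixed dictionary of transport maps. For accuracy $\epsilon$ they use $\widetilde O(d^2/\epsilon^2)$ parameters. We prove that the optimal number is
$$d^{7/6}\epsilon^{-1/3}+d\,\epsilon^{-2/3}$$
up to logarithmic factors. The lower bound holds for every dictionary, on targets that satisfy all of their hypotheses. The upper bound is attained by the KL minimizer over an explicit polyhedron and needs only two-sided Hessian bounds. It rests on dimension-free second-order estimates in the root variable. These remove the root domination assumptions and prove the growth condition that those authors left open. We also determine the optimal size for a prescribed gap in the objective. Finally, on a tree of depth $k$ every linear dictionary needs $e^{-O(k^2)}\epsilon^{-k/2}$ elements, so none of polynomial size exists for Markov chains.

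## 1 Introduction

Consider a posterior $\pi\propto e^{-V}$ over one global parameter $z_1$ and local parameters $z_2,\dots,z_d$. Variational inference replaces $\pi$ by the nearest member of a tractable family. Product measures, the mean-field choice, discard the dependence of the local parameters on the global one. *Star-structured variational inference* (SSVI) keeps this dependence:
$$\pi^\star=\operatorname*{arg\,min}\Big\{\mathsf{KL}(\mu\,\|\,\pi):\ \mu(z)=\mu_1(z_1)\prod_{i\ge2}\mu_i(z_i\mid z_1)\Big\}.$$

Sheng et al. (2025a) showed that this problem is convex for log-concave $\pi$ once $\mu$ is written as $T_\#\rho$. Here $\rho=\mathcal N(0,I_d)$ and $T$ is *star-separable*:
$$T(x)=\big(T_1(x_1),\,T_2(x_1,x_2),\dots,T_d(x_1,x_d)\big),\qquad T_i\text{ increasing in }x_i.\tag{1}$$
Their algorithm fixes a finite-dimensional convex set of such maps, which we call a dictionary, and minimizes the KL divergence over it. Their Theorem 3.6 gives a dictionary of dimension $O((d^2/\epsilon^2)\log(d/\epsilon^2))$ whose minimizer lies within $\epsilon$ of the optimal map $T^\star$ in $L^2(\rho)$.

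Besides Hessian bounds, that theorem assumes a root domination condition (RD+), which includes diagonal dominance among the leaves. It also assumes a growth condition (GR) on the second derivative of the unknown map $T^\star$ in the root variable. This leaves two questions.

(a) **Size.** How small can the dictionary be?

(b) **Scope.** For which targets, and on which trees, does a small dictionary exist?

### 1.1 Contributions

We work with the class
$$\mathcal V_{d,L}=\{V\in C^2(\mathbb R^d):\ L^{-1}I\preceq\nabla^2V\preceq LI\},\qquad d\ge2,\quad L>1.$$
After a dilation, it contains every $C^2$ strongly convex potential with condition number at most $L^2$.

**Matching bounds on the size.** Theorems 3.1 and 3.2 answer (a). For fixed $L$, and up to logarithms, the dimensions are as follows.

| Guarantee | Sheng et al. (2025a) | Necessary and sufficient |
|---|---|---|
| KL minimizer within $\epsilon$ of $T^\star$ | $d^2\epsilon^{-2}$ | $d^{7/6}\epsilon^{-1/3}+d\epsilon^{-2/3}$ |
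| Objective within $\epsilon^2$ of its optimum | $d^2\epsilon^{-2}$ | $d^{5/4}\epsilon^{-1/2}+d\epsilon^{-1}$ |

In each row the first term is the optimal size for mean-field inference, and the two terms cross at $\epsilon=d^{-1/2}$. Up to logarithms, dependence on the root therefore costs no additional parameters until $\epsilon$ falls below $d^{-1/2}$. The lower bounds also apply to the number of bits in any nonlinear description of the solution.

**Regularity from Hessian bounds alone.** Theorem 2.1 bounds two derivatives of the optimal map in the root variable. The bounds stay dimension-free after summing over all leaves. In particular, (GR) always holds, and root domination is not needed.

**Deeper trees.** Sheng et al. (2025a, §4.1) suggest that their method becomes more expensive, and possibly intractable, on general trees. Theorem 4.1 proves this for linear dictionaries, even when the target belongs to the variational family.

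### 1.2 Related work

**Dictionaries of transport maps.** Jiang, Chewi and Pooladian (2025) introduced this approach for mean-field inference. Their higher-order dictionary contains an $\epsilon$-accurate map at size $\widetilde O(d^{7/6}\epsilon^{-1/3})$, while their guarantee for the KL minimizer uses size $\widetilde O(d^{5/4}\epsilon^{-1/2})$. Remark 3.4 closes this gap. Later work treats radial maps (Ghafourpour et al., 2026) and accelerated optimization (Nylöf et al., 2026). Zech and Marzouk (2022) and Baptista et al. (2023) give approximation rates for other classes of transports. We know of no earlier lower bound on dictionaries for mean-field or star-structured inference.

**Stability of variational solutions.** Lacker, Mukherjee and Yeung (2024) proved uniqueness of the mean-field solution for strongly log-concave targets. Sheng, Wu, González-Sanz and Nutz (2025b) proved that it is Lipschitz in the target and, under further conditions, once differentiable. Our first energy estimate is theirs. The second-order estimates are, to our knowledge, new.

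**Classical tools.** We use sparse grids (Bungartz and Griebel, 2004) and comparison with an elliptic projection (Wheeler, 1973). Our lower bounds use counting of sign patterns (Warren, 1968; Sauer, 1972) and Barron's (1993) use of sinusoids against linear approximation.

### 1.3 Notation

Let $\gamma$ denote the standard normal law on $\mathbb R$ and also its density. Let $X\sim\rho=\gamma^{\otimes d}$ and $\langle x\rangle=1+|x|$. An unadorned $\|\cdot\|$ is the Gaussian $L^2$ norm, and $\|f\|^2=\sum_i\|f_i\|^2$ for a family $f=(f_i)$. We write $a\lesssim b$ if $a\le CL^Cb$ for an absolute constant $C$.

Let $\mathcal T$ be the set of maps (1) in $L^2(\rho)$ such that each $T_i$ is locally absolutely continuous in $x_i$, with $\partial_iT_i>0$ almost everywhere. For $T\in\mathcal T$, put
$$F_V(T)=\mathsf{KL}(T_\#\rho\,\|\,\pi)=\mathbb E\,V(T(X))-\sum_i\mathbb E\log\partial_iT_i(X)+\text{const}.$$
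The dimension of a set of maps is the dimension of its affine hull.

## 2 Regularity in the root variable

We start from two known results: Theorem 1.1 of Lacker et al. (2024) and Theorem 2.2 of Sheng et al. (2025a). For $V\in\mathcal V_{d,L}$ and each $z\in\mathbb R$, the minimum
$$\Phi(z)=\min_{\nu\text{ product}}\int\big(V(z,y)+\log\nu(y)\big)\,\nu(dy)\tag{2}$$
is attained at a unique measure $q(\cdot\mid z)=\bigotimes_{i\ge2}q_i(\cdot\mid z)$. This measure satisfies
$$q_i(y_i\mid z)\propto e^{-U_i(z,y_i)},\qquad U_i(z,y_i)=\int V(z,y)\prod_{j\ne1,i}q_j(dy_j\mid z).\tag{3}$$
The unique SSVI solution is $\pi^\star=p(z)\,q(y\mid z)$, where $p\propto e^{-\Phi}$.

Let $T_1^\star$ and $S_i(z,\cdot)$ be the increasing maps that send $\gamma$ to $p$ and to $q_i(\cdot\mid z)$. The optimal map $T^\star=T^\star_V$ has components $T_1^\star(x_1)$ and $T_i^\star(x_1,x_i)=S_i(T_1^\star(x_1),x_i)$.

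**Theorem 2.1 (Regularity).** *Let $V\in\mathcal V_{d,L}$. The following bounds hold almost everywhere, with derivatives in the weak sense.*

*(i) If $S$ is $T_1^\star$ or $S_i(z,\cdot)$, then $L^{-1/2}\le S'\le L^{1/2}$, $|S''|\lesssim\langle x\rangle$ and $|S'''|\lesssim\langle x\rangle^2$.*

*(ii) For every $i\ge2$,*
$$|\partial_zS_i|+|\partial_z\partial_xS_i|+|\partial_z\partial_x^2S_i|+|\partial_z^2\partial_xS_i|\lesssim1,\qquad|\partial_z^2S_i(z,x)|\lesssim\langle x\rangle.$$

*(iii) If $\partial$ is any of the five differential operators in (ii), then $\sum_{i\ge2}\|\partial S_i(z,\cdot)\|^2\lesssim1$.*

The last bound in (ii) is (GR) with exponent one. Parts (i) and (ii) also show that $S_i$ and $\partial_xS_i$ are $C^1$. Hence $\pi^\star$ has a $C^1$ density, which Sheng et al. (2025a) had to assume.

Part (iii) controls the size of the dictionary. It says that all the leaves together respond to the root no more strongly than a single leaf can.

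The difficulty is that differentiating the optimality condition twice in $z$ produces third derivatives of $V$. We integrate these by parts in each leaf variable. The resulting terms are projections of a single function onto mutually orthogonal subspaces, so summing them loses no factor of $d$. The proof is in Appendix A.

## 3 Optimal dictionaries

We measure a dictionary by its number $M$ of parameters per coordinate. The two rates are
$$\mathsf e_M=\sqrt d\,M^{-3}+M^{-3/2},\qquad\mathsf g_M=d\,M^{-4}+M^{-2}.$$
The two theorems of this section are proved in Appendix B.

### 3.1 A lower bound for every dictionary

**Theorem 3.1 (Lower bound).** *For every $L>1$ there is $c>0$ with the following property. Let $d\ge2$ and $M\ge1$ be integers. Suppose that $\mathcal A\subset\mathcal T$ has dimension at most $dM$, or has at most $2^{dM}$ elements. Then*
$$\sup_{V\in\mathcal V_{d,L}}\ \inf_{T\in\mathcal A}\|T-T_V^\star\|\ge c\,\mathsf e_M,\qquad\sup_{V\in\mathcal V_{d,L}}\ \inf_{T\in\mathcal A}\big(F_V(T)-F_V(T_V^\star)\big)\ge c\,\mathsf g_M.$$
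*The suprema may be restricted to smooth potentials that are minimized at the origin and satisfy (R), (P1), (P2), (RD+) and (GR) of Sheng et al. (2025a), with constants independent of $d$ and $M$.*

Product targets give the first term of each rate. For the second term, we hide one sign in each $h\times h$ square of each root–leaf plane, using a perturbation of height $h^2/\sqrt d$. Simply adding these perturbations would make $\partial_{11}V$ of order $\sqrt d$ at some points. We therefore pass their normalized sum through a sine. This keeps the Hessian bounded, and the signs remain visible in the variational solution.

### 3.2 A polyhedron that attains the bound

Let $M=2^J$ with $J\ge1$. Let $E_j$ be the space of functions on $[0,1]$ that are affine on each dyadic interval of length $2^{-j}$, with jumps allowed. The sparse-grid space on the unit square is
$$\mathcal E=\sum_{j+k=J}E_j\otimes E_k,\qquad\dim\mathcal E\le4(J+1)M.$$

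Put $R=\lceil\sqrt{2\log(dM^6)}\rceil$ and $\ell=1/(K_0JR)$, where the integer $K_0\lesssim1$ is fixed in the proof. Tile $[-R,R]^2$ by squares of side $\ell$. We use two spaces.

- $\mathcal Y$ consists of the functions of $(s,x)$ that vanish outside $[-R,R]^2$ and lie in the rescaled copy of $\mathcal E$ on each tile.
- $\mathcal Z$ consists of the continuous functions of $s$ that are piecewise affine with mesh $\ell/M$ on $[-R,R]$ and constant on each remaining half-line.

The dictionary $\mathcal K_M$ consists of the maps with components
$$T_i(s,x)=m_i(s)+x+\int_0^xv_i(s,y)\,dy,\qquad m_i\in\mathcal Z,\quad v_i\in\mathcal Y,\quad\frac1{2\sqrt L}\le1+v_i\le2\sqrt L.$$
For $i=1$ we delete the variable $s$. Then $m_1$ is a constant, and $E_J$ replaces $\mathcal E$. Each $v_i$ is bilinear on the cells of a fixed grid, so $\mathcal K_M$ is a polyhedron. It depends only on $d$, $L$ and $M$.

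**Theorem 3.2 (Upper bound).** *We have $\dim\mathcal K_M\lesssim dM\log^5(dM)$. For every $V\in\mathcal V_{d,L}$, the function $F_V$ has a unique minimizer $\widehat T$ on $\mathcal K_M$, and*
$$\|\widehat T-T^\star\|\lesssim\mathsf e_M,\qquad F_V(\widehat T)-F_V(T^\star)\lesssim\mathsf g_M.$$

Strong convexity and the second bound give only $\|\widehat T-T^\star\|\lesssim\sqrt{\mathsf g_M}$. To reach $\mathsf e_M$, we construct a point of $\mathcal K_M$ at which the first-order error in the entropy gradient vanishes in every direction of the dictionary.

### 3.3 Consequences for computation

**Corollary 3.3 (Optimal size).** *Fix $L>1$ and let $0<\epsilon\le\epsilon_0(L)$. Consider dictionaries whose KL minimizer is within $\epsilon$ of $T_V^\star$ for all $V\in\mathcal V_{d,L}$. Their least dimension lies between $cN$ and $CN\log^5(d/\epsilon)$, where*
$$N=d^{7/6}\epsilon^{-1/3}+d\epsilon^{-2/3}$$
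*and $c,C$ depend only on $L$. For an objective gap of at most $\epsilon^2$, the same holds with $N=d^{5/4}\epsilon^{-1/2}+d\epsilon^{-1}$.*

*Proof.* For the upper bounds, apply Theorem 3.2 with $M$ a power of two of order $N/d$. For the lower bounds, Theorem 3.1 with $M=1$ shows that the dimension $D$ exceeds $d$. Now apply it with $M=\lceil D/d\rceil\le2D/d$. ∎

**Remark 3.4 (Mean-field inference).** Treat every coordinate as we treat the first. The terms involving derivatives in $s$ then disappear from Appendix B.3, and the rates become $\sqrt dM^{-3}$ and $dM^{-4}$. The product targets in Appendix B.1 match these rates. The optimal mean-field dictionary therefore has size $\widetilde\Theta(d^{7/6}\epsilon^{-1/3})$.

**Remark 3.5 (Iteration count).** Put $\|u\|_{\mathcal H}^2=\|u\|^2+\sum_i\|\partial_iu_i\|^2$. By (20) below, $F_V$ is $(4L)^{-1}$-strongly convex and $4L$-smooth on $\mathcal K_M$ in this norm. Projected gradient descent in $\mathcal H$, with exact gradients and step $1/(4L)$, therefore multiplies the squared distance to $\widehat T$ by at most $1-1/(16L^2)$ per step (Bubeck, 2015, Theorem 3.10). This rate depends on neither $d$ nor $M$.

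## 4 Beyond the star: dictionaries on deeper trees

Let $\mathcal G$ be a rooted tree on $\{1,\dots,d\}$. If $\pi$ factorizes along $\mathcal G$, then $\pi$ is its own variational approximation. Its Knothe–Rosenblatt map $T^\pi:x\mapsto z$ is defined recursively by $z_i=S_i(z_{\mathrm{pa}(i)},x_i)$. Here $S_i(z_{\mathrm{pa}(i)},\cdot)$ is the increasing map from $\gamma$ to the conditional law of $z_i$ given its parent.

**Theorem 4.1.** *For every $L>1$ there is $C\ge1$ with the following property. Let $\mathcal G$ have a vertex at distance $k\ge1$ from the root. Suppose that a linear space $\mathcal A\subset L^2(\rho;\mathbb R^d)$ is within $\epsilon$ of $T^\pi$ for every $\pi$ that factorizes along $\mathcal G$ and has its potential in $\mathcal V_{d,L}$. Then*
$$\dim\mathcal A\ge e^{-Ck^2}\epsilon^{-k/2}.$$

The proof is in Appendix C. For small $\epsilon$ and a path with $d\ge\log(1/\epsilon)$ vertices, take $k=\lfloor\log(1/\epsilon)/(4C)\rfloor$. Whichever vertex is the root, we obtain
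$$\dim\mathcal A\ge\exp\big(c\log^2(1/\epsilon)\big).$$
So no bound polynomial in $d$ and $1/\epsilon$ is possible. This theorem concerns linear dictionaries, and it does not exclude compositional parametrizations.

For the star, we have not determined the logarithmic factors or the optimal dependence on $L$. Our bounds count parameters, and the number of evaluations of $\nabla V$ is a separate question.

## Appendix A. Proofs for Section 2

Write $\delta f=xf-f'$, so that $\int(\delta f)g\,d\gamma=\int fg'\,d\gamma$. Suppose that $f$ and $f'$ grow at most polynomially. Integration by parts gives $\|\delta f\|^2=\|f\|^2+\|f'\|^2$. Since $xf=\delta f+f'$, we get
$$\|\langle x\rangle f\|+\|f'\|\lesssim\|\delta f\|\le\|f\|+\|f'\|.\tag{4}$$
Also $f(x)\gamma(x)=\int_x^\infty\delta f\,d\gamma=-\int_{-\infty}^x\delta f\,d\gamma$. The Gaussian tail bound then gives the usual estimates for Stein's equation:
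$$|\delta f|\le1\ \Longrightarrow\ \langle x\rangle|f|+|f'|\lesssim1,\qquad\quad|\delta f|\le\langle x\rangle\ \Longrightarrow\ |f|\lesssim1.\tag{5}$$

**Step 1: proof of (i).** Let $U$ have a Lipschitz derivative, with $L^{-1}\le U''\le L$ almost everywhere. Let $S$ be the increasing map from $\gamma$ to the law proportional to $e^{-U}$. Caffarelli's (2000) contraction theorem, applied to $S$ and to its inverse, gives $L^{-1/2}\le S'\le L^{1/2}$.

We bootstrap as in Jiang et al. (2025). Differentiating $\log S'=U(S)-x^2/2+\text{const}$ gives
$$\delta(1/S')=U'(S),\qquad\text{that is,}\qquad S''=U'(S)(S')^2-xS'.\tag{6}$$
The function $U'(S)$ is $L^{3/2}$-Lipschitz and has mean zero under $\gamma$. Hence $|U'(S)|\lesssim\langle x\rangle$. Equation (6) and its derivative now bound $S''$ and $S'''$.

By (3), this applies to $U_i(z,\cdot)$. It remains to check that it applies to $\Phi$. Up to a constant, $\Phi(z)$ is the minimum of
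$$\mathbb EV(z,S(X))-\sum_i\mathbb E\log S_i'(X_i)$$
over the convex set of coordinatewise maps with derivatives in $[L^{-1/2},L^{1/2}]$. After subtracting $z^2/(2L)$, this expression is jointly convex in $(z,S)$. After subtracting $Lz^2/2$, it is concave in $z$. Both properties pass to the minimum. So $\Phi'$ is Lipschitz and $L^{-1}\le\Phi''\le L$ almost everywhere.

**Step 2: first differences.** Fix $z$ and $h>0$. Indices range over the leaves, and primes denote derivatives in the leaf variable. Put
$$S=S(z,\cdot),\qquad S^\pm=S(z\pm h,\cdot),\qquad\bar S=\tfrac12(S^++S^-),\qquad D=\tfrac12(S^+-S^-).$$
By (3) and (6),
$$g_i^\pm(x):=\mathbb E[\partial_iV(z\pm h,S^\pm(X))\mid X_i=x]=\delta\big(1/(S_i^\pm)'\big)(x).$$
Set $G_i=\frac12(g_i^+-g_i^-)$ and $v_i=D_i'/((S_i^+)'(S_i^-)')$. Subtracting the two equations gives $\delta v_i=-G_i$. Multiply by $D_i$, integrate and sum. Since $v_iD_i'\ge0$,
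$$0\ge\sum_i\int G_iD_i\,d\gamma=\tfrac12\,\mathbb E\big\langle\nabla_yV(z+h,S^+)-\nabla_yV(z-h,S^-),D\big\rangle\ge L^{-1}\|D\|^2-Lh\|D\|.$$
Thus $\|D\|\le L^2h$. By Jensen's inequality, $\|G\|\le L(h+\|D\|)\lesssim h$.

For a pointwise bound, write $U^\pm=U_i(z\pm h,\cdot)$. Coupling the other leaves through $X$ shows that
$$|(U^+)'-(U^-)'|\le\eta:=2L(h+\|D\|)$$
everywhere. Hence $(U^+)'(y)\ge(U^-)'(y-L\eta)$, so the ratio $q_i(y\mid z+h)/q_i(y-L\eta\mid z-h)$ is nonincreasing. A monotone likelihood ratio implies stochastic domination, and therefore $S_i^+\le S_i^-+L\eta$. By symmetry, $|D_i|\lesssim h$. It follows that $|G_i|\le\eta/2+L|D_i|\lesssim h$.

By (i), $|D_i'|+|D_i''|\lesssim\langle x\rangle|v_i|+|v_i'|$. Applying (4) and (5) to $\delta v_i=-G_i$ now yields
$$\sup_{i,x}|f_i(x)|+\|f\|\lesssim h\qquad\text{for each }f\in\{D,D',D'',G,v\}.\tag{7}$$

**Step 3: an equation for the second difference.** Define
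$$Q=\tfrac12V(z+h,S^+(X))+\tfrac12V(z-h,S^-(X))-V(z,\bar S(X)),\qquad Q_i(x)=\mathbb E[Q\mid X_i=x]-\mathbb EQ.$$
Then $0\le Q\le\frac L2(h^2+|D(X)|^2)$. By independence and (7),
$$\mathbb E|D(X)|^4\le\|D\|^4+\sum_i\mathbb ED_i^4\lesssim h^4.$$
The variables $Q_i(X_i)$ are the projections of $Q$ onto mutually orthogonal subspaces, so Bessel's inequality applies. Together with (7), this gives
$$\sum_i\|Q_i\|^2\le\mathbb EQ^2\lesssim h^4,\qquad|Q_i|\le\tfrac L2\big(h^2+D_i^2+\|D\|^2\big)\lesssim h^2.\tag{8}$$

Define $g_i$ and $\bar g_i$ like $g_i^\pm$, using $(z,S)$ and $(z,\bar S)$ respectively. Then $g_i=\delta(1/S_i')$. Dropping the index $i$, except on $Q_i$, we have three identities:
$$Q_i'=\bar S'\Big(\frac{g^++g^-}2-\bar g\Big)+D'G,\qquad\frac{g^++g^-}2=\delta\Big(\frac{1+D'v}{\bar S'}\Big),\qquad\frac{Q_i'}{\bar S'}=Q_i\,\delta\Big(\frac1{\bar S'}\Big)-\delta\Big(\frac{Q_i}{\bar S'}\Big).$$
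The first is the chain rule. The second follows from $(S^\pm)'=\bar S'\pm D'$. The third is the product rule.

Put $e=\bar S-S$. Combining the identities gives
$$\delta u_i+\bar g_i-g_i=\beta_i,\qquad u_i=\frac{e_i'}{S_i'\bar S_i'}-\alpha_i,\tag{9}$$
where
$$\alpha_i=\frac{D_i'v_i+Q_i}{\bar S_i'},\qquad\beta_i=\frac{D_i'G_i}{\bar S_i'}-Q_i\,\delta\Big(\frac1{\bar S_i'}\Big).$$
By (i), (7) and (8),
$$|\alpha_i|+|\beta_i|/\langle x\rangle\lesssim h^2,\qquad\|\alpha\|+\|\beta/\langle x\rangle\|\lesssim h^2.$$

Multiply (9) by $e_i$, integrate and sum. Strong convexity of $V$ and (4) give
$$L^{-1}\big(\|e'\|^2+\|e\|^2\big)\le\sum_i\int(\alpha_ie_i'+\beta_ie_i)\,d\gamma\lesssim h^2(\|e\|+\|e'\|).$$
Therefore
$$\|e\|+\|e'\|\lesssim h^2.\tag{10}$$

**Step 4: pointwise second differences.** The function $\bar g_i$ differs from $U_i'(z,\bar S_i)$ by at most $L\|e\|$. Hence $|\bar g_i-g_i-a_ie_i|\lesssim h^2$ for some function $a_i$ with values in $[L^{-1},L]$.

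Fix $i$, drop it from the notation, and divide $e$, $u$ and $\alpha$ by $h^2$. By (9), (10) and the one-dimensional Sobolev embedding, there is $0<C_0\lesssim1$ such that
$$|u'-xu-ae|\le C_0\langle x\rangle,\qquad e'=S'\bar S'(u+\alpha),\qquad|\alpha|\le C_0,\qquad\sup_{[-1,1]}|e|\le C_0.$$
The function $u$ is bounded, by (i).

Suppose that $e(x)>4LC_0x$ for some $x>1$. Let $x_0>1$ be the first point at which equality holds. Then $e'(x_0)\ge4LC_0$, so $u(x_0)\ge3C_0$. Wherever $x\ge1$, $e>0$ and $u>2C_0$, we have
$$e'>0\qquad\text{and}\qquad u'\ge x(u-2C_0)>0.$$
These conditions therefore persist on $[x_0,\infty)$, and there $u'\ge C_0x$. This contradicts the boundedness of $u$.

The same argument applies to $(-e,-u)$ and to $\pm(e(-x),-u(-x))$. Restoring the scale, we conclude that $|e_i|\lesssim h^2\langle x\rangle$. Then (9) gives $|\delta u_i|\lesssim h^2\langle x\rangle$, and (5) gives $|e_i'|\lesssim h^2$.

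Finally, $D/h$ and $2e/h^2$ are the centered first and second difference quotients of $S$ in $z$. As $h\to0$, they converge in the sense of distributions to $\partial_zS$ and $\partial_z^2S$. The bounds of this step, (7) and (10) pass to the limit by weak lower semicontinuity on each interval of $z$. This proves (ii) and (iii). ∎

## Appendix B. Proofs for Section 3

### B.1 Proof of Theorem 3.1

In this subsection $C$ and $O(\cdot)$ involve absolute constants, and $c>0$ depends only on $L$.

**Step 1: the targets.** Fix $\phi,\chi\in C_c^\infty(0,1)$ such that

- $|\phi|\le1$, $\int\phi=0$ and $\phi\not\equiv0$;
- $0\le\chi\le1$, and $\chi=1$ on $[\frac14,\frac34]$.

Let $n=d-1$. Let $h\le h_0$ be the reciprocal of an integer, where $h_0$ is a small absolute constant. Put $t=c_0h^2$, where $c_0=c_0(L)\le1$ is chosen below.

For $0\le k<1/h$, let $I_k=[kh,(k+1)h]$, and let $I_k'$ be its middle third. Put $\phi_k(y)=\phi(y/h-k)$ and $\chi_k(y)=\chi(y/h-k)$. For a sign vector $\sigma=(\sigma_k)$, define the odd function
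$$\psi_\sigma(y)=\sum_k\sigma_k\big(\phi_k(y)-\phi_k(-y)\big).$$
We take $V_\sigma=\frac12|z|^2+W_\sigma$, with $W_\sigma$ from one of two families:
$$\text{(I)}\quad W_\sigma=t\sum_{i\ge2}\psi_{\sigma_i}(z_i),\qquad\quad\text{(II)}\quad W_\sigma=t\sum_j\chi_j(z_1)\sin\Big(\frac1{4\sqrt n}\sum_{i\ge2}\psi_{\sigma_{ij}}(z_i)\Big).$$
Each sign $\sigma_\tau$ has a cell $C_\tau$ in the $(x_1,x_i)$ plane. The table lists the cells, the number $K$ of signs, and an amplitude $b$.

| Family | $\tau$ | $C_\tau$ | $K$ | $b$ |
|---|---|---|---|---|
| (I) | $(i,k)$ | $[0,1]\times I_k$ | $n/h$ | $t$ |
| (II) | $(i,j,k)$ | $I_j'\times I_k$ | $n/h^2$ | $t/(4\sqrt n)$ |

In both families, for distinct leaves $i$ and $i'$,
$$|\partial_{11}W|+|\partial_{ii}W|\le Cc_0,\qquad|\partial_{1i}W|\le Cc_0/\sqrt n,\qquad|\partial_{ii'}W|\le Cc_0/n.$$
So $\|\nabla^2W\|_{\rm op}\le Cc_0$, and $V_\sigma\in\mathcal V_{d,L}$ for small $c_0$. This gives (R), (P1) and (P2), which are bounds on blocks of the Hessian. Since $W$ vanishes near the origin, $V_\sigma$ is minimized there.

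Let $\ell_V=1-Cc_0$ be the lower bound on the leaf block, and let $\lambda=\max_i\sup\sum_{i'\ne1,i}|\partial_{ii'}V|\le Cc_0$. Condition (RD+) asks that $\lambda<\ell_V$ and that
$$\partial_{11}V-\frac{n\max_i\sup|\partial_{1i}V|^2}{\ell_V-\lambda}$$
be bounded below by a positive constant. Both hold for small $c_0$. Theorem 2.1 gives (GR).

**Step 2: the conditional laws.** We use one elementary fact. Suppose that $\mu\propto e^{-f}\gamma$ with $|f|\le a$, where $a$ is small. Then $|d\mu/d\gamma-1|\le4a$. Comparing distribution functions shows that the increasing map $S$ from $\gamma$ to $\mu$ satisfies
$$|S(x)-x|\le Ca\qquad\text{on }[0,1].\tag{11}$$

We claim that for $(s,x)\in C_\tau$ and $z=T_1^\star(s)$,
$$q_i(\cdot\mid z)\propto e^{-f}\gamma,\qquad|f|\le b,\qquad|f'|\le Cb/h,\qquad\sigma_\tau f\phi_k\ge\tfrac b2\phi_k^2.\tag{12}$$
For (I) this is immediate, with $f=t\psi_{\sigma_i}$.

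For (II), equation (2) and $|W|\le t$ show that $p\propto e^{-f_1}\gamma$ with $|f_1|\le t$. By (11), $|z-s|\le Ch^2\le h/12$, and so $\chi_j(z)=1$. Put $\xi_i=\psi_{\sigma_{ij}}/(4\sqrt n)$ and $Z_i=\sum_{i'\ne1,i}\xi_{i'}(Y_{i'})$, where $Y\sim q(\cdot\mid z)$. By (3), every leaf has $q_i\propto e^{-f_i}\gamma$ with
$$f_i(y)=t\,\mathbb E[\sin(\xi_i(y)+Z_i)-\sin Z_i]=t\,\xi_i(y)\int_0^1\mathbb E\cos(u\xi_i(y)+Z_i)\,du.$$
This gives the two upper bounds in (12).

Since $\xi_{i'}$ is odd and $|dq_{i'}/d\gamma-1|\le4b$, we have $|\mathbb E\xi_{i'}(Y_{i'})|\le t/(4n)$. Hence $|\mathbb EZ_i|\le\frac14$. By independence, $\operatorname{Var}Z_i\le\frac1{16}$. Thus $\mathbb E(u\xi_i(y)+Z_i)^2\le\frac5{16}$. Since $\cos a\ge1-a^2/2$, the expected cosine is at least $\frac12$. This proves (12).

**Step 3: reading the signs.** Let $S=S_i(z,\cdot)$, with $z$ and $f$ as in (12). On $[0,1]$, (11) gives $S-x=O(b)$. Then $S'=\gamma(x)/q_i(S\mid z)=1+O(b)$. Moreover,
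$$\log S'=\tfrac12(S^2-x^2)+f(S)+\text{const}.$$
The first term on the right has derivative $O(b)$. Also $f(S)-f(x)=O(b^2/h)$ and $\log S'=S'-1+O(b^2)$. Since $b\le h^2$, it follows that
$$S'=f+\text{const}+O(bh)\qquad\text{on }I_k.$$

Write $\operatorname{av}_\tau$ for the Lebesgue average over $C_\tau$. Define the linear functionals
$$\Lambda_\tau(T)=\operatorname{av}_\tau\big(\partial_iT_i\,\phi_k(x_i)\big)=-\operatorname{av}_\tau\big(T_i\,\phi_k'(x_i)\big).$$
Because $\int\phi_k=0$, the constant contributes nothing. For small $h_0$, (12) gives
$$\sigma_\tau\Lambda_\tau(T^\star_{V_\sigma})\ge\tfrac b2\int_0^1\phi^2-Cbh\ge cb.\tag{13}$$

**Step 4: counting.** Take $h$ to be the largest admissible value with $K\ge100dM$. Then $h\ge c/M$ in (I), and $h\ge c/\sqrt M$ in (II).

Consider the sets $\{\tau:\Lambda_\tau(T)>0\}$ for $T\in\mathcal A$. There are fewer than $e^{K/8}$ of them. This is clear if $|\mathcal A|\le2^{dM}$. Otherwise $\mathcal A$ lies in a linear space of dimension at most $dM+1\le K/50$, which bounds the VC dimension of these sets. Sauer's lemma then bounds their number by $(50e)^{K/50}<e^{K/8}$.

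By Hoeffding's inequality, a uniformly random $\sigma$ differs from a fixed sign pattern in fewer than $K/4$ places with probability at most $e^{-K/8}$. So there is a $\sigma$ such that every $T\in\mathcal A$ has $\sigma_\tau\Lambda_\tau(T)\le0$ for at least $K/4$ indices $\tau$.

Fix this $\sigma$, take $T\in\mathcal A$, and put $e=T-T^\star$. For those indices, (13) and the two expressions for $\Lambda_\tau$ give
$$\operatorname{av}_\tau|e_i|\ge cbh,\qquad\operatorname{av}_\tau|\partial_ie_i|\ge cb.\tag{14}$$

**Step 5: the errors.** Each cell has area at least $n/(3K)$, and the cells of one leaf have disjoint interiors. The Gaussian density is bounded below on $[0,1]^2$. Therefore (14) gives $\|e\|^2\ge c\,nb^2h^2$.

For the objective, assume that $F_V(T)<\infty$, and put $r_i=\partial_iT_i/\partial_iT_i^\star$. For $0<\theta<1$ we have $F_V(T^\star)\le F_V(T^\star+\theta e)$. Convexity of $V$ then gives
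$$\theta\big(F_V(T)-F_V(T^\star)\big)\ge\sum_i\mathbb E\big[\log(1-\theta+\theta r_i)-\theta\log r_i\big].$$
The integrands are nonnegative. Divide by $\theta$ and apply Fatou's lemma as $\theta\to0$:
$$F_V(T)-F_V(T^\star)\ge\sum_i\mathbb E[r_i-1-\log r_i]\ge\sum_i\mathbb E\,\Psi(|r_i-1|),\qquad\Psi(a)=a-\log(1+a).$$
The function $\Psi$ is convex and increasing, and $\Psi(a)\ge a^2/6$ on $[0,1]$. By Jensen's inequality and (14), the gap is at least $c\,nb^2$.

Finally, $nb^2=c_0^2nh^4$ in (I), and $nb^2=c_0^2h^4/16$ in (II). So family (I) gives distance $c\sqrt dM^{-3}$ and gap $cdM^{-4}$. Family (II) gives distance $cM^{-3/2}$ and gap $cM^{-2}$. ∎

### B.2 Weighted projection onto a sparse grid

In this subsection, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are Lebesgue norms on the unit square, and constants are absolute.

Let $P_j$ be the orthogonal projection onto $E_j$. Put $\Delta_0=P_0$ and $\Delta_j=P_j-P_{j-1}$. A superscript indicates the variable on which an operator acts. Define
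$$\|f\|_-=\sum_{j\ge0}2^{-j}\|\Delta_j^xf\|_2.$$
For $j\ge1$, the function $\Delta_j^xf$ has mean zero in $x$ on each dyadic interval of length $2^{1-j}$. Integrating these terms in $x$, and likewise $\Delta_0^xf$ minus its mean, gives
$$f=\bar f(s)+\partial_xg,\qquad g(s,0)=g(s,1)=0,\qquad\|\bar f\|_2+\|g\|_2\lesssim\|f\|_-.\tag{15}$$

**Lemma B.1.** *There is an absolute constant $c_*>0$ with the following property. Let the weight $a$ satisfy $\|a-1\|_\infty+\|\partial_xa\|_\infty\le c_*/J$. Let $r$ be $w$ minus its orthogonal projection onto $\mathcal E$ in $L^2(a)$. Put*
$$A=\|\partial_x^2w\|_2,\qquad B=\|\partial_s\partial_xw\|_2+\|\partial_s^2w\|_2,\qquad H=\|\partial_xw\|_\infty+\|\partial_sw\|_\infty+\|\partial_s\partial_xw\|_\infty.$$
*Then*
$$\|r\|_\infty\lesssim JHM^{-1},\qquad\|r\|_2\lesssim AM^{-2}+JBM^{-1},\qquad\|r\|_-\lesssim AM^{-3}+BM^{-3/2}.$$

*Proof.* We first treat $a=1$. The unweighted projection onto $\mathcal E$ is $\Pi=\sum_{j\le J}\Delta_j^xP_{J-j}^s$, so
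$$r_0:=(I-\Pi)w=(I-P_J^x)w+\sum_{j\le J}\Delta_j^x(I-P_{J-j}^s)w.$$
In one variable, the operators $P_j$ are uniformly bounded on $L^2$ and on $L^\infty$. In either norm, $(I-P_j)f$ is bounded by $C2^{-jk}$ times the norm of $f^{(k)}$, for $k=1,2$. The same then holds for $\Delta_jf$ when $j\ge1$.

Each of the $J+2$ terms in $r_0$ therefore has supremum norm $O(H/M)$. In $L^2$ we obtain
$$\|\Delta_j^xr_0\|_2\lesssim B\min\{M^{-1},4^jM^{-2}\}\quad(j\le J),\qquad\|\Delta_j^xr_0\|_2\lesssim A4^{-j}\quad(j>J).$$
The bound $M^{-1}$ uses $\partial_s\partial_xw$ and is needed only for $j\ge1$. The bound $4^jM^{-2}$ uses $\partial_s^2w$. Summing over $j$, with a split at $2^j=\sqrt M$, proves the three estimates for $r_0$.

For a general weight, put $b=1-a$. Since $\Pi(ar)=0$ and $(I-\Pi)r=r_0$,
$$r=r_0+\Pi(br).$$
It suffices to show that $f\mapsto\Pi(bf)$ has norm at most $\frac12$ in each of the three norms. For small $c_*$ this is clear in $L^2$. It also holds in $L^\infty$, where $\Pi$ has norm $O(J)$.

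The operator $\Pi$ commutes with each $\Delta_j^x$, so it does not increase $\|\cdot\|_-$. It remains to bound multiplication by $b$. Write $f_k=\Delta_k^xf$. For $j\ge k$, use $\|\Delta_j^x(bf_k)\|_2\le\|b\|_\infty\|f_k\|_2$.

For $j<k$, let $b_k$ be the average of $b$ in $x$ over dyadic intervals of length $2^{1-k}$. Then $b_kf_k$ lies in the range of $\Delta_k^x$, and so
$$\|\Delta_j^x(bf_k)\|_2=\|\Delta_j^x((b-b_k)f_k)\|_2\le2^{1-k}\|\partial_xb\|_\infty\|f_k\|_2.$$
Multiplying by $2^{-j}$ and summing over $j$ and $k$ gives $\|bf\|_-\le4(\|b\|_\infty+\|\partial_xb\|_\infty)\|f\|_-$. ∎

### B.3 Proof of Theorem 3.2

There are $4K_0^2J^2R^4$ tiles, so $\dim\mathcal K_M\lesssim dMJ^3R^4\lesssim dM\log^5(dM)$. We write the argument for the leaves. For $i=1$, delete the variable $s$ and replace $\Pi$ by $P_J$.

Put $w_i(s,x)=\partial_xT_i^\star(s,x)$ and $m_i(s)=T_i^\star(s,0)$. We use Theorem 2.1, the chain rule, and the inequality $|f(0)|\lesssim\|f\|+\|f'\|$. They give the pointwise bounds
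$$L^{-1/2}\le w_i\le L^{1/2},\quad|\partial_xw_i|\lesssim\langle x\rangle,\quad|\partial_x^2w_i|\lesssim\langle x\rangle^2,\quad|\partial_sw_i|+|\partial_s\partial_xw_i|+|m_i'|\lesssim1,\tag{16}$$
and the summed bound
$$\sum_i\big(\|\partial_s\partial_xw_i\|^2+\|\partial_s^2w_i\|^2+\|m_i''\|^2\big)\lesssim1.\tag{17}$$

**Step 1: a comparison map.** On $[-R,R]^2$, let $\tilde w_i$ be the orthogonal projection of $w_i$ onto $\mathcal Y$ for the weight $\gamma(s)\gamma(x)/w_i^2$. Set $\tilde w_i=1$ elsewhere. Let $\tilde m_i\in\mathcal Z$ interpolate $m_i$ at the mesh points. Define
$$\widetilde T_i=\tilde m_i(s)+\int_0^x\tilde w_i(s,y)\,dy,\qquad r_i=(w_i-\tilde w_i)\mathbf 1_{[-R,R]^2}.$$

The projection acts separately on each tile $\square$. Rescale the tile to the unit square, and normalize the weight to equal one at its center. By (16), the logarithm of the weight has gradient $\lesssim\ell R=1/(K_0J)$. By (16) and (17), the quantities in Lemma B.1 satisfy
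$$H_{i,\square}\lesssim\frac1{K_0J},\qquad A_{i,\square}\lesssim\ell^2R^2\le1,\qquad\sum_{i,\square}\gamma^{\otimes2}(\square)B_{i,\square}^2\lesssim\ell^4\le J^{-2}.$$
The implied constants do not depend on $K_0$. We choose $K_0\lesssim1$ so that the lemma applies and $\|r_i\|_\infty\le1/(2\sqrt LM)$. Then $\widetilde T\in\mathcal K_M$.

The Gaussian density varies by a bounded factor on each tile. Summing the other two estimates of the lemma therefore gives
$$\|r\|^2\lesssim\mathsf g_M,\qquad\sum_{i,\square}\gamma^{\otimes2}(\square)\,\|r_i\|_{-,\square}^2\lesssim\mathsf e_M^2.\tag{18}$$

**Step 2: its error.** Apply (15) on each tile and return to the original coordinates. This writes $r_i=\bar r_i+\partial_xg_i$, where $g_i$ vanishes for $x\in\ell\mathbb Z$ and outside $[-R,R]^2$. By (18), $\|\bar r\|+\|g\|\lesssim\mathsf e_M$.

The remainder $o_i=w_i-\tilde w_i-r_i$ is bounded and is supported outside $[-R,R]^2$. Hence $\|o\|^2\lesssim de^{-R^2/2}\le M^{-6}$. The standard interpolation estimate, with (17) inside $[-R,R]$ and (16) outside, gives
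$$\|m-\tilde m\|^2\lesssim M^{-4}+de^{-R^2/2}\lesssim M^{-4}.$$

Now
$$T_i^\star-\widetilde T_i=(m_i-\tilde m_i)+g_i+\int_0^x(\bar r_i+o_i)\,dy.$$
We have $\|\int_0^xf\|\le\|f\|$, by the Gaussian Poincaré inequality applied to the odd extension from each half-line. Therefore
$$\|\widetilde T-T^\star\|\lesssim\mathsf e_M,\qquad\|\widetilde T-T^\star\|_{\mathcal H}^2\lesssim\mathsf g_M.\tag{19}$$

**Step 3: the KL minimizer.** Write $F=F_V$ and
$$F'(T)u=\mathbb E\langle\nabla V(T),u\rangle-\sum_i\mathbb E\frac{\partial_iu_i}{\partial_iT_i}.$$
Suppose that the diagonal derivatives of $T$ and $T+u$ lie in $[1/(2\sqrt L),2\sqrt L]$. Taylor's formula gives
$$\frac1{8L}\|u\|_{\mathcal H}^2\le F(T+u)-F(T)-F'(T)u\le2L\|u\|_{\mathcal H}^2.\tag{20}$$
So $\widehat T$ exists and is unique.

Let $u\in L^2(\rho)$ have the dependence pattern of (1), with each $\partial_iu_i$ bounded. Then $T^\star\pm\theta u\in\mathcal T$ for small $\theta$, and so $F'(T^\star)u=0$. By (19) and (20),
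$$F(\widehat T)-F(T^\star)\le F(\widetilde T)-F(T^\star)\lesssim\mathsf g_M.$$

Now take $u=\widehat T-\widetilde T$, so that $\partial_iu_i\in\mathcal Y$. On $[-R,R]^2$,
$$\frac1{\tilde w_i}-\frac1{w_i}=\frac{r_i}{w_i^2}+\frac{r_i^2}{w_i^2\tilde w_i}.$$
By the definition of $\tilde w_i$, the first term is orthogonal to $\partial_iu_i$ in $L^2(\rho)$. Hence
$$F'(\widetilde T)u=F'(\widetilde T)u-F'(T^\star)u=\mathbb E\langle\nabla V(\widetilde T)-\nabla V(T^\star),u\rangle-\sum_i\mathbb E\frac{r_i^2\,\partial_iu_i}{w_i^2\tilde w_i}.$$
Using $|r_i|\le1/M$, (18) and (19), we get
$$|F'(\widetilde T)u|\lesssim\big(\mathsf e_M+M^{-1}\sqrt{\mathsf g_M}\big)\|u\|_{\mathcal H}\lesssim\mathsf e_M\|u\|_{\mathcal H}.$$
Since $F(\widehat T)\le F(\widetilde T)$, the lower bound in (20) gives $\|u\|_{\mathcal H}\lesssim\mathsf e_M$. With (19), this proves $\|\widehat T-T^\star\|\lesssim\mathsf e_M$. ∎

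## Appendix C. Proof of Theorem 4.1

**The targets.** Label a path from the root as $1,\dots,k+1$. Let $\phi$ be as in Appendix B.1, and let $\theta=\theta(L)>0$ be small. Let $\Omega\ge1$ and $t=\theta\Omega^{-2}$.

Take $\omega\in(0,\Omega]^k$ with $\omega_{j-1}\le\theta\omega_j$ for $2\le j\le k$. Let $\pi_\omega$ be the law of $Z$, where
$$Z_1=X_1,\qquad Z_j=\frac{\omega_{j-1}}{\omega_j}Z_{j-1}+X_j\quad(2\le j\le k),\qquad Z_{k+1}=X_{k+1}+t\cos(\omega_kZ_k)\,\phi(X_{k+1}),$$
and $Z_j=X_j$ at all other vertices. This law factorizes along $\mathcal G$. For small $\theta$, the recursion is its Knothe–Rosenblatt map.

For small $|a|$, the variable $X_1+a\phi(X_1)$ has density $\gamma(y)e^{-H(a,y)}$. The function $H$ is smooth, and it vanishes when $a=0$ or $y\notin[0,1]$. So all second derivatives of $H(t\cos(\omega_kz_k),z_{k+1})$ are $O(t\Omega^2)=O(\theta)$. The remaining part of $\nabla^2V-I$ is tridiagonal with entries $O(\theta)$. Hence $V\in\mathcal V_{d,L}$ for small $\theta$.

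Since $\omega_kZ_k=\sum_{j\le k}\omega_jX_j$, we have
$$T_{k+1}^{\pi_\omega}(x)=x_{k+1}+tf_\omega(x),\qquad f_\omega(x)=\cos\Big(\sum_{j\le k}\omega_jx_j\Big)\phi(x_{k+1}).$$

**The frequencies.** Put $A_j=(\theta/2)^{k-j}\Omega/(2k)$. Let $\omega_j/(2k)$ range over the integers in $(A_j/2,A_j]$. All these vectors are admissible. If $A_1\ge1$, their number $K$ is at least $(A_1/4)^k$.

The density of $2kX_j$ modulo $2\pi$, relative to the uniform law, is at least $1-2\sum_{r\ge1}e^{-2k^2r^2}\ge1-1/(2k)$. The joint density for $j\le k$ is therefore at least $\frac12$. Orthogonality of cosines on the torus gives
$$\Big\|\sum_\omega a_\omega f_\omega\Big\|\ge c_1|a|\qquad\text{for all }a\in\mathbb R^K,\qquad c_1=\|\phi\|/2.$$

**The dimension count.** Let $\mathcal B$ be the span of $x_{k+1}$ and the $(k+1)$-th components of the maps in $\mathcal A$. Let $P$ be the orthogonal projection onto $\mathcal B$.

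Suppose that $\dim\mathcal B\le K/2$. Then $\sum_\omega a_\omega f_\omega\perp\mathcal B$ for all $a$ in a subspace of dimension at least $K/2$. Computing the Hilbert–Schmidt norm of $a\mapsto(I-P)\sum_\omega a_\omega f_\omega$ gives
$$\sum_\omega\|(I-P)f_\omega\|^2\ge c_1^2K/2.$$
So some $T^{\pi_\omega}$ is at distance at least $c_1t/\sqrt2$ from $\mathcal A$. With $\Omega=(c_1\theta/(2\epsilon))^{1/2}$, this distance exceeds $\epsilon$. Hence $\dim\mathcal A>K/2-1$, provided that $A_1\ge1$.

Choose $C=C(L)$ so that $A_1\ge16y$, where $y=e^{-Ck}\epsilon^{-1/2}$. If $y\ge1$, then $\Omega\ge A_1\ge1$ and $K\ge4y^k$, so $\dim\mathcal A\ge y^k$. If $y<1$, it suffices that $\mathcal A\ne\{0\}$. This holds because the class contains every translate of $\rho$. ∎
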